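\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\Bias}{\mathsf{B}}
\newcommand{\Var}{\mathsf{V}}
\DeclareMathOperator{\diag}{diag}

\title{Universal Hyperparameter Landscapes of Adaptive Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions can arise when the performance of an adaptive optimizer is plotted against its hyperparameters. For Adam, Delayed Adam and AvaGrad, every non-negative continuous function of $(\alpha,\epsilon,\beta_1,\beta_2)$ on a compact set arises, up to scale and to any accuracy, as the final training loss on a noiseless least squares problem with stable step sizes. Likewise, every continuous function with values in $[0,1]$ arises as the test error of the converged linear classifier on i.i.d.\ data. For gradient descent, the first landscape is always convex and the second is constant. It follows that no reparameterization of these methods decouples learning rate from adaptability, and that tuning on an $n\times n$ grid needs $\Omega(n^2)$ runs for any approximation factor. Linear-time tuning does hold on separable, noise-dominated quadratics: there we tune momentum-free Adam to within a constant factor in $4n$ runs, and show that $\Omega(n)$ runs are necessary.
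\end{abstract}

\section{Introduction}
\label{sec:intro}

The outcome of a comparison between optimizers depends on how they are tuned. \citet{wilson} found that Adam \citep{adam} generalizes worse than SGD. \citet{choi} and \citet{avagrad} found that the gap closes, or reverses, once the parameter $\epsilon$ is tuned together with the learning rate $\alpha$. This has a price: with $n$ candidate values for each, a grid takes $n^2$ training runs. \citet{avagrad} designed AvaGrad to remove that price. From a worst-case convergence bound and from heat maps of validation error, they argued that its two hyperparameters decouple, so that two line searches and $2n$ runs suffice across domains.

A convergence bound cannot settle such a claim, because the best hyperparameters for the bound need not be the best ones for the problem. What matters is the set of \emph{landscapes} that a method can produce, meaning the maps from hyperparameters to actual performance. Any structure that they all share is available to a tuner. For gradient descent on least squares there is a great deal of structure. It is natural to expect some of it to survive for adaptive methods, at least on the same problems and with small steps.

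We show that none survives, and we identify a setting in which linear-time tuning can be recovered:

\begin{itemize}
\item \textbf{Universality.} Section~\ref{sec:universal} proves that, on least squares, the landscapes of Adam, Delayed Adam and AvaGrad are arbitrary in all four hyperparameters jointly. This holds for the training loss after $T$ steps, at the scale $1/T$. It also holds for the test error at convergence, where the error of gradient descent can be prescribed independently.
\item \textbf{Optimality of grid search.} On a finite grid, any positive table of training losses is realized exactly, up to a common factor. In the worst case, a tuner that observes these losses does no better than blind search.
\item \textbf{Staircase.} Section~\ref{sec:staircase} gives a tuner with an optimal, linear number of runs for separable noisy quadratics. It does not rely on decoupling. It uses a monotonicity that appears in the coordinates $(\alpha,\alpha/\epsilon)$.
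\end{itemize}

The negative results are worst-case statements about full-batch training, and we do not bound the dimension of our constructions. They do not dispute what has been measured on particular benchmarks. They show that the regularity seen there cannot be a property of the optimizer alone, even on linear models.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $w_{t,i}$ for coordinate $i$ of the iterate $w_t\in\R^d$, and $\norm{\cdot}$ for the Euclidean or operator norm. Squares, roots, quotients and the product $\odot$ act on each coordinate. For a sequence $g=(g_1,g_2,\dots)$ of scalars or vectors, let
\begin{equation}
m_t(g)=\bar\beta_{1,t}\sum_{s\le t}\beta_1^{t-s}g_s,
\qquad
v_t(g)=\bar\beta_{2,t}\sum_{s\le t}\beta_2^{t-s}g_s^2,
\qquad v_0(g)=0 .
\end{equation}
Here $\bar\beta_{i,t}=1-\beta_i$ without bias correction, and $\bar\beta_{i,t}=(1-\beta_i)/(1-\beta_i^t)$ with it. All results hold for either convention.

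\subsection{Adaptive Methods and Their Landscapes}

Let $g_t$ be the gradient at $w_t$. The three methods that we study have the form
\begin{equation}
w_{t+1}=w_t-\gamma\,\omega_t\,D_t\odot m_t(g),
\qquad
D_t=\frac1{1+\sqrt{v_{t-\ell}(g)}/\epsilon}\in(0,1]^d ,
\label{eq:update}
\end{equation}
with the following choices.
\begin{center}
\begin{tabular}{l|ccc}
 & lag $\ell$ & $\gamma$ & $\omega_t$\\ \hline
Adam & $0$ & $\alpha/\epsilon$ & $1$\\
Delayed Adam & $1$ & $\alpha/\epsilon$ & $1$\\
AvaGrad & $1$ & $\alpha$ & $\sqrt d/\norm{D_t}$
\end{tabular}
\end{center}
A \emph{configuration} is a tuple $\lambda=(\alpha,\epsilon,\beta_1,\beta_2)$ with $\alpha,\epsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. The default momentum parameters satisfy this condition. We fix one of the three methods and a non-empty compact set $\Lambda$ of configurations, such as a box or a finite grid. We let $\Lambda^+$ consist of $\Lambda$ and one isolated point $\GD$. This point stands for gradient descent: it has $D_t=1$, $\omega_t=1$, $\beta_1=0$ and $\gamma=\max_\Lambda\gamma$.

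Except in Section~\ref{sec:staircase}, gradients are exact and $w_1=0$. We write $w_t(\lambda)$ for the iterates and $w_\infty(\lambda)$ for their limit. A \emph{tuner} chooses configurations one at a time, possibly at random and depending on earlier outcomes. It observes the final loss of each run and then outputs a configuration.

\section{Related Work}
\label{sec:related}

Delayed Adam and AvaGrad are due to \citet{avagrad}. Delayed second moments also appear in AdaShift \citep{adashift} and ADOPT \citep{adopt}. The effect of tuning budgets on optimizer rankings has been studied experimentally by \citet{choi} and \citet{sivaprasad}, and the former already used $\alpha/\epsilon$ as a search coordinate. The theory of parameter-free optimization \citep{carmon} competes with the best worst-case \emph{bound} over a problem class. We compete with the best \emph{run} on the given problem.

It is known that hyperparameters can change the solution that an optimizer selects. \citet{wilson} built a least squares classification task on which adaptive methods with $\epsilon=0$ fail and gradient descent succeeds. We borrow their device of giving each example private features. \citet{gunasekar} showed that the implicit bias of steepest descent can depend on the step size. For Adam on separable classification, \citet{fan} study the role of $\epsilon$ and \citet{gronich} that of the learning rate schedule. These works identify particular dependences. We show that every continuous dependence occurs. We know of no earlier result of this kind for optimizer hyperparameters, nor of a lower bound on the number of runs needed to tune Adam.

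Prescribed behavior has been obtained for other objects, including convergence curves of GMRES \citep{greenbaum} and risk as a function of model size \citep{chen}. \citet{sohl} observed fractal hyperparameter maps at the boundary of divergence in neural network training. Our landscapes arise on convex quadratics, away from that boundary.

Our density argument follows the duality method of \citet{cybenko}. Using separated scales to make symmetric interactions act in one direction is familiar from Hopfield networks \citep{orponen}. Section~\ref{sec:staircase} works in the noisy quadratic model \citep{schaul,zhang}, and its search pattern is the classical saddleback search \citep{gries}.

\section{Arbitrary Landscapes without Noise or Instability}
\label{sec:universal}

We start with what happens if the second moment estimate is treated as a fixed vector. The following observation is standard.

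\begin{prop}
\label{prop:frozen}
Let $f(w)=\frac12\norm{Xw-y}^2$ with $\min f=0$. Let $w_{t+1}=w_t-\alpha P_\epsilon\nabla f(w_t)$, where $P_\epsilon$ is positive definite and does not depend on $\alpha$ or $t$. Then $f(w_T)$ is convex in $\alpha$, and the limit of the iterates is the same for all $\alpha>0$ for which it exists.
\end{prop}
\begin{proof}
Diagonalizing $XP_\epsilon X^\top$ gives $f(w_T)=\frac12\sum_i r_i^2(1-\alpha\mu_i)^{2(T-1)}$ with $r_i,\mu_i$ independent of $\alpha$. A limit must solve $Xw=y$ and lie in the range of $P_\epsilon X^\top$. That range contains only one solution.
\end{proof}

Bisection therefore finds the best of $n$ learning rates for gradient descent in $2\lceil\log_2n\rceil$ runs. For a frozen preconditioner, the decoupling sought by \citet{avagrad} is exact at convergence: $\epsilon$ selects the solution, and $\alpha$ only sets the speed. Our first theorem shows that the actual methods are at the opposite extreme.

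\begin{thm}
\label{thm:bias}
Let $\varphi_1,\dots,\varphi_Q:\Lambda^+\to\R$ be continuous and let $\delta>0$. There are a least squares problem $f(w)=\frac12\norm{Xw-y}^2$ and vectors $c_1,\dots,c_Q$ such that, for every $\lambda\in\Lambda^+$, we have $\gamma\norm{\nabla^2f}<1$, the iterates converge geometrically to a solution of $Xw=y$, and
\begin{equation}
\left|\ip{c_q}{w_\infty(\lambda)}-\varphi_q(\lambda)\right|\le\delta\qquad(q=1,\dots,Q).
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:bias}; we describe the mechanism here. An example with many small private features is fitted by linear dynamics, since the gradients of those features are far below $\epsilon$. Its residual serves as a signal. A further coordinate, which we call a probe, can be exposed to any linear combination of such signals while barely affecting them. The motion of one layer of probes can in turn drive a second layer.

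The final position of a probe is the sum of all its updates. We isolate a single update by injecting a very large gradient just after it, which masks the earlier history, and subtracting a probe that sees only the large gradient. The isolated update is a nonlinear function of the incoming signal, and its Taylor coefficients yield all products of signals. These products distinguish any two configurations, so the Stone--Weierstrass theorem applies.
\end{proof}

Theorem~\ref{thm:bias} concerns directions that the training loss does not see. One weakly weighted example makes them visible.

\begin{thm}
\label{thm:train}
Let $\varphi:\Lambda\to[0,\infty)$ be continuous and let $\delta>0$. There are $X$, $y$, $c$ and $\kappa>0$ such that, for all sufficiently large $T$, the least squares problem
\begin{equation}
f(w)=\frac12\norm{Xw-y}^2+\frac\kappa T\ip cw^2
\label{eq:weak}
\end{equation}
has minimum $0$, satisfies $\gamma\norm{\nabla^2f}<1$ on $\Lambda$, and
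\begin{equation}
\sup_{\lambda\in\Lambda}\left|\frac T\kappa\,f(w_T(\lambda))-\varphi(\lambda)\right|\le\delta .
\end{equation}
If $\Lambda$ is finite and $\varphi>0$, then $c$ can be chosen, depending on $T$, so that $f(w_T(\lambda))=\kappa\varphi(\lambda)/T$ exactly. Any finitely many such tables $\varphi$ can be realized with the same $X,y,\kappa$ and $T$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:train}. The first term of \eqref{eq:weak} is fitted quickly. The second is too weak to move the iterates appreciably in $T$ steps, so it reports the value of $\ip c{w_\infty}^2$. Exactness follows from Brouwer's fixed point theorem.
\end{proof}

The constant $\kappa$ depends on $\Lambda$, $\varphi$ and $\delta$, and may be very small. It does not depend on $T$, and neither do the dimension and one minimizer of the problem. The landscape thus appears at order $1/T$, the same order as the worst-case error of gradient descent on smooth convex problems.

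\begin{cor}
\label{cor:grid}
Let $\Lambda$ be finite and let $\Gamma\ge1$. There are a horizon $T$ and $|\Lambda|$ least squares problems with the following property. On a uniformly random one of them, any tuner that makes $k$ runs in $\Lambda$ outputs $\lambda\in\Lambda$ with
$f(w_T(\lambda))\le\Gamma\min_{\lambda'\in\Lambda}f(w_T(\lambda'))$
with probability at most $(k+1)/|\Lambda|$.
\end{cor}
\begin{proof}
For each $\lambda^\star\in\Lambda$, realize exactly the table that equals $1$ at $\lambda^\star$ and $\Gamma+1$ elsewhere. Fix the tuner's randomness, and answer all its queries with $\kappa(\Gamma+1)/T$. It names at most $k+1$ configurations, counting its output. For any other $\lambda^\star$ these answers are correct, and the tuner fails.
\end{proof}

So an $n\times n$ grid in $(\alpha,\epsilon)$ needs $\Omega(n^2)$ runs, and a grid in all four hyperparameters needs $\Omega(n^4)$. On the $21\times21$ grid of \citet{avagrad}, a budget of $42$ runs succeeds with probability below $10\%$, for AvaGrad as well as for Adam. Reparameterizing the hyperparameters cannot help, since $\Lambda$ is arbitrary.

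Published heat maps usually show classification error on held-out data. For this quantity no rescaling is needed.

\begin{thm}
\label{thm:test}
Let $\varphi:\Lambda^+\to[0,1]$ be continuous and let $\delta>0$. There are $Y>0$, a distribution $\mathcal D$ on $\R^d\times\{-Y,Y\}$ whose label is an exact linear function of its input, and a sample size $\bar n$, such that the following holds with probability at least $1-\delta$ over $\bar n$ independent examples. For every $\lambda\in\Lambda^+$, training on $\frac1{2\bar n}\sum_{k}(\ip{x_k}w-y_k)^2$ converges to zero loss, and
\begin{equation}
\left|\Pr_{(x,y)\sim\mathcal D}\big[y\ip x{w_\infty(\lambda)}\le0\big]-\varphi(\lambda)\right|\le\delta .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:test}. Most examples carry a private feature, through which they are memorized, and a faint copy of one vector $c_q$. On a fresh example, the prediction has the sign of $\ip{c_q}{w_\infty}$.
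\end{proof}

Taking $\varphi=\frac12$ on $\Lambda$ and $\varphi(\GD)=0$ gives the phenomenon of \citet{wilson}, now robust to tuning over any given compact set. Taking $\varphi=\frac12$ except near one interior configuration gives a task on which the adaptive method beats gradient descent there and nowhere else, up to $\delta$. The same holds for every other continuous pattern.

\section{Staircase: A Linear-Time Tuner for Separable Problems}
\label{sec:staircase}

The constructions above need coordinates that interact. We now remove the interactions and add noise, so that larger steps are not always better. Let
\begin{equation}
f(w)=\frac12\sum_{i=1}^dh_iw_i^2,\qquad g_{t,i}=h_iw_{t,i}+\sigma_i\xi_{t,i},
\label{eq:nqm}
\end{equation}
where $h_i,\sigma_i>0$ and the $\xi_{t,i}$ are independent and uniform on $[-1,1]$. We run Adam with $\beta_1=0$ and a fixed $\beta_2\in(0,1)$. Its second moment estimate is not frozen. We identify a configuration with the pair $\lambda=(\alpha,\gamma)$, where $\gamma=\alpha/\epsilon$, and order such pairs coordinate-wise. Let $R(\lambda)=\E f(w_{T+1}(\lambda))$. We model a run as returning an arbitrary estimate $\hat R(\lambda)\in[R(\lambda),2R(\lambda)]$.

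Define
\begin{equation}
a_i(\lambda)=\frac{\alpha}{\sigma_i+\epsilon}=\frac1{\sigma_i/\alpha+1/\gamma}.
\end{equation}
This effective learning rate increases with both $\alpha$ and $\gamma$, whatever $\sigma_i$ is. We assume that noise dominates the initial gradient and that all runs are stable:
\begin{equation}
h_i|w_{1,i}|\le\sigma_i\quad\text{and}\quad a_i(\lambda)h_i\le c_0\qquad\text{for all }i\text{ and all }\lambda\le s^2\lambda_{n,n}.
\label{eq:assume}
\end{equation}
Here $\lambda_{i,j}=(2^i\alpha_0,2^j\gamma_0)$ for $1\le i,j\le n$ is the grid. The constants $c_0>0$ and $s>1$ depend only on $\beta_2$ and are fixed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{\textsc{Staircase}}
\label{alg:staircase}
\textbf{Input:} grid $(\lambda_{i,j})_{i,j\le n}$, factor $s$
\begin{algorithmic}[1]
\State Set $i=1$, $j=n$
\While{$i\le n$ and $j\ge1$}
  \State Set $\lambda=s\lambda_{i,j}$, and obtain $\hat R(\lambda)$ and $\hat R(s\lambda)$
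  \If{$\hat R(s\lambda)>4\hat R(\lambda)$}
    \State $j=j-1$ \Comment{too noisy: decrease $\alpha/\epsilon$}
  \Else
    \State $i=i+1$ \Comment{too slow: increase $\alpha$}
  \EndIf
\EndWhile
\State \Return the evaluated configuration with the smallest $\hat R$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:upper}
Under \eqref{eq:assume}, Algorithm~\ref{alg:staircase} makes fewer than $4n$ runs, and its output satisfies
$R(\lambda)\le C\min_{i,j}R(\lambda_{i,j})$, where $C$ depends only on $\beta_2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}. Up to constants, the risk is a decreasing bias plus an increasing variance. Comparing two runs with the same $\epsilon$ shows which one matters, and this rules out a row or a column of the grid.
\end{proof}

\begin{thm}
\label{thm:lower}
For every $\Gamma\ge1$ there is $C'=C'(\Gamma,\beta_2)$ with the following property. For every grid there is a distribution over problems \eqref{eq:nqm} satisfying \eqref{eq:assume}, with valid estimates $\hat R$, on which any tuner that makes $k$ runs achieves $R(\lambda)\le\Gamma\min_{i,j}R(\lambda_{i,j})$ with probability at most $C'(k+1)/n$. The tuner may query and output any $\lambda\le s^2\lambda_{n,n}$.
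\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}. We hide the good configuration among $\Omega(n)$ incomparable ones, each with a different $\epsilon$.
\end{proof}

\section{Conclusion}

Gradient descent on least squares has a convex tuning problem and a solution that ignores the learning rate. Adam, Delayed Adam and AvaGrad lose both properties completely. Their training losses and test errors can depend on the hyperparameters in any continuous way, and exhaustive search is optimal in the worst case. A domain-independent guarantee of cheaper tuning is therefore impossible for these methods.

Guarantees for restricted domains are possible. On separable noise-dominated quadratics, tuning $\alpha$ and $\epsilon$ without momentum takes $\Theta(n)$ runs, by monotonicity rather than decoupling. We leave open how much interaction between coordinates this guarantee tolerates, and how large a problem must be to realize a given landscape.

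\newpage
\part*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:bias}}
\label{app:bias}

Put $h_0=1/(2\max_\Lambda\gamma)$ and $\gamma_t=\gamma\bar\beta_{1,t}>0$. A \emph{rate} is a number in $(0,h_0]$. We use three elementary facts about scalar sequences. The map $g\mapsto\sqrt{v_t(g)}$ is a norm on $(g_1,\dots,g_t)$. It is at most $\max_{s\le t}|g_s|$. Finally, Cauchy--Schwarz and $\beta_1^2<\beta_2$ give $|m_t(g)|\le C_\Lambda\sqrt{v_t(g)}$ on $\Lambda$, with $C_\Lambda$ independent of $t$.

\subsection{Stability of the linear dynamics}

\begin{lem}
\label{lem:stable}
Let $H^\circ$ be a diagonal matrix of rates. There are $\delta_0>0$ and $\theta\in(\max_\Lambda\beta_1,1)$, depending only on $\Lambda$ and the set of these rates, and a constant $C_1$, such that the following holds for all $\lambda\in\Lambda^+$. Suppose that $\rho_1$ is the all-ones vector and that, for all $s<t$,
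\[
\rho_{s+1}=\rho_s-\gamma K_sm_s(\rho)+b_s,\qquad\norm{K_s-H^\circ}\le\delta_0 .
\]
Then $\norm{\rho_t}\le C_1\big(\theta^t+\sum_{s<t}\theta^{t-s}\norm{b_s}\big)$.
\end{lem}
\begin{proof}
The state $z_t=(\rho_t,\sum_{s<t}\beta_1^{t-1-s}\rho_s)$ satisfies $z_{t+1}=(A_\lambda+E_t)z_t+(b_t,0)$. Here $A_\lambda$ has one block
\[
\begin{pmatrix}1-x&-x\beta_1\\1&\beta_1\end{pmatrix},\qquad x=\gamma(1-\beta_1)h\in(0,\tfrac12],
\]
for each diagonal entry $h$ of $H^\circ$, and $\norm{E_t}\le C(\delta_0+\beta_1^t)$ for $\delta_0\le1$. The term $\beta_1^t$ accounts for bias correction. A block has characteristic polynomial $z^2-(1+\beta_1-x)z+\beta_1$. Its roots lie in the open unit disc, because $0\le\beta_1<1$ and $0<x<2(1+\beta_1)$. By compactness, $\norm{A_\lambda^t}\le C_0\theta_0^t$ on $\Lambda^+$ for some $\theta_0<1$.

Expanding a product of consecutive matrices $A_\lambda+E_r$ bounds its norm by $C_0\prod_r(\theta_0+C_0\norm{E_r})$. Choose $\delta_0$ with $\theta_0+C_0C\delta_0<1$. As $\sum_r\beta_1^r$ is bounded, a product of $k$ factors has norm $O(\theta^k)$ for some $\theta<1$, which we may enlarge. Variation of constants gives the claim.
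\end{proof}

\subsection{Signals and density}

A \emph{signal} is a sequence $g=(g_t)_{t\ge1}$ of continuous real functions on $\Lambda^+$ whose supremum norms decay geometrically. Define
\begin{equation}
u_t(g)=\frac{\gamma\,m_t(g)}{1+\sqrt{v_{t-\ell}(g)}/\epsilon},
\qquad
I(g)=\sum_{t\ge1}u_t(g),
\end{equation}
with denominator $1$ at $\GD$. Since $|u_t(g)|\le\gamma|m_t(g)|$, the sequence $u(g)$ is a signal and $I(g)$ is continuous. When $\omega_t=1$, a coordinate that receives the gradients $g$ ends at $-I(g)$.

For a rate $h$, define $\rho^h$ by
\[
\rho^h_1=1,\qquad\rho^h_{t+1}=\rho^h_t-\gamma h\,m_t(\rho^h).
\]
Let $\mathcal S_1$ be the span of all $\rho^h$. Coefficients in spans are real numbers and do not depend on $\lambda$. For $g\in\mathcal S_1$, define $Fg$ by
\begin{equation}
(Fg)_1=0,\qquad(Fg)_{t+1}=(Fg)_t-\gamma h_0\,m_t(Fg)-u_t(g).
\label{eq:F}
\end{equation}
Let $\mathcal S_2$ be the span of $\mathcal S_1$ and all the $Fg$. Its elements are signals, by Lemma~\ref{lem:stable} applied to $\rho^h$ and to $\rho^{h_0}+Fg$.

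The entry $\rho^h_t$ is a polynomial in $h$ of degree $t-1$, with leading coefficient $\prod_{s<t}(-\gamma_s)$. Evaluations at $k$ distinct rates span the linear functionals on polynomials of degree below $k$. Hence, for any reals $z_0,\dots,z_{k-1}$, some $g\in\mathcal S_1$ has its first $k$ entries given by replacing each $h^i$ by $z_i$ in $\rho^h_1,\dots,\rho^h_k$. The first three are
\begin{equation}
g_1=z_0,\qquad g_2=z_0-\gamma_1z_1,\qquad
g_3=z_0-\big(\gamma_1+(1+\beta_1)\gamma_2\big)z_1+\gamma_1\gamma_2z_2 .
\label{eq:three}
\end{equation}
Taking $z_{k-1}=(-1)^{k-1}$ and all other $z_i=0$ gives $B^k\in\mathcal S_1$ with $B^k_t=0$ for $t<k$ and $B^k_k>0$.

\begin{lem}
\label{lem:identify}
The quadratic form $(z_0,z_1,z_2)\mapsto v_3(g)/\epsilon^2$, with $g$ as in \eqref{eq:three}, determines the configuration $\lambda\in\Lambda$.
\end{lem}
\begin{proof}
The form is $(\bar\beta_{2,3}/\epsilon^2)(g_3^2+\beta_2g_2^2+\beta_2^2g_1^2)$. Minimizing over $z_2$ removes exactly the first summand, and then minimizing over $z_1$ removes the second. So the form determines each of the three summands. Their coefficients of $z_0^2$ give $\beta_2$ and $\epsilon$. Since each $g_t$ has coefficient $1$ on $z_0$, the summands also give the linear forms $g_2$ and $g_3$. From these we read off $\gamma_1$, $\gamma_2$ and $\beta_1$, hence $\gamma$ and $\alpha$.
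\end{proof}

\begin{lem}
\label{lem:dense}
The span of $\{I(g):g\in\mathcal S_2\}$ is dense in $C(\Lambda^+)$.
\end{lem}
\begin{proof}
Let $\mu$ be a finite signed measure on $\Lambda^+$ with $\int I(g)\,d\mu=0$ for all $g\in\mathcal S_2$. By the Hahn--Banach and Riesz theorems, it suffices to show that $\mu=0$.

\emph{Step 1: no mass at $\GD$.} The function $hI(L\rho^h)/L$ equals $1$ at $\GD$. On $\Lambda$, its $t$-th term is bounded by $h\gamma|m_t(\rho^h)|$ and tends to $0$ as $L\to\infty$. The only exception is the first term when $\ell=1$, which equals $h\gamma_1$. Dominated convergence gives $\mu(\{\GD\})+\ell h\int_\Lambda\gamma_1\,d\mu=0$. Letting $h\to0$ gives $\mu(\{\GD\})=0$. From now on all functions are restricted to $\Lambda$.

\emph{Step 2: isolating one update.} Put $k=3+\ell$ and $\tilde\epsilon=\epsilon/\sqrt{\bar\beta_{2,k+1}}$, and define
\[
\mathcal V=\{A_{k+1}:\ A\in\mathcal S_2,\ A_1=\dots=A_k=0\}.
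\]
This is a linear space of continuous functions, and it contains the positive function $\psi_0=B^{k+1}_{k+1}$. Let $\chi(z)=z/(1+z)$. We claim that there is a continuous, nowhere vanishing function $W$ such that
\begin{equation}
\int W\,\chi(\psi/\tilde\epsilon)\,d\mu=0\qquad\text{for every positive }\psi\in\mathcal V .
\label{eq:ridge}
\end{equation}
Let $A$ be a signal that defines $\psi$, and let $B=B^{k+2}$.

Suppose that $\ell=0$. For any signals $A$ and $B$, the elementary facts above give
\begin{equation}
|u_t(A+LB)-u_t(LB)|\le\gamma\,\frac{|m_t(A)|+C_\Lambda\sqrt{v_t(A)}}{1+\sqrt{v_t(A+LB)}/\epsilon}.
\label{eq:mask}
\end{equation}
The numerator decays geometrically in $t$, uniformly on $\Lambda$. For $t\ge k+2$ the denominator tends to infinity with $L$. For $t\le k$ both updates vanish. Therefore
\[
I(A+LB)-I(LB)\ \longrightarrow\ u_{k+1}(A)=\gamma_{k+1}\tilde\epsilon\,\chi(\psi/\tilde\epsilon)
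\]
pointwise and boundedly. This proves \eqref{eq:ridge} with $W=\gamma_{k+1}\tilde\epsilon$.

Suppose that $\ell=1$. For $L\ge1$, the quantity $(u_t(A+LB)-u_t(LB))/L$ is bounded in absolute value by $\gamma(|m_t(A)|+2|m_t(B)|)$. It tends to $0$ for $t\le k+1$, where $B$ has not yet entered. It also tends to $0$ for $t\ge k+3$, where both denominators tend to infinity. The remaining term gives
\[
\frac{I(A+LB)-I(LB)}L\ \longrightarrow\ \gamma_{k+2}B_{k+2}\Big(\frac1{1+\psi/\tilde\epsilon}-1\Big)
\]
pointwise and boundedly. This proves \eqref{eq:ridge} with $W=-\gamma_{k+2}B_{k+2}$.

\emph{Step 3: products.} Replace $\psi$ by $\tau\psi$ in \eqref{eq:ridge} and expand in small $\tau>0$. This gives $\int W(\psi/\tilde\epsilon)^j\,d\mu=0$ for all $j\ge1$ and all positive $\psi\in\mathcal V$. Given any $\psi_1,\dots,\psi_j\in\mathcal V$, apply this to $\psi_0+\sum_it_i\psi_i$ for small $t_i$, and take the coefficient of $t_1\cdots t_j$. We obtain
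\[
\int W\prod_{i=1}^j\frac{\psi_i}{\tilde\epsilon}\,d\mu=0 .
\]
Thus $W\mu$ annihilates the algebra generated by $\mathcal V/\tilde\epsilon$. This algebra contains a positive function. If it separates points, it is dense in $C(\Lambda)$ by the Stone--Weierstrass theorem, and then $\mu=0$.

\emph{Step 4: separation.} Suppose that $\mathcal V/\tilde\epsilon$ does not separate $\lambda$ from $\lambda'$. Then there is $r>0$ with
\begin{equation}
\psi(\lambda)=r\,\psi(\lambda')\qquad\text{for all }\psi\in\mathcal V .
\label{eq:prop}
\end{equation}
Let $A\in\mathcal S_1$. The sequences $u(A)$ and $u(A+LB^k)$ agree before time $k$. By \eqref{eq:F}, the signal $FA-F(A+LB^k)$ vanishes through time $k$, and its next entry is
\[
u_k(A+LB^k)-u_k(A)\in\mathcal V .
\]

If $\ell=0$, subtract the same expression with $A=0$ and let $L\to\infty$. By \eqref{eq:mask} the limit is $-u_3(A)$, so $u_3(A)$ also satisfies \eqref{eq:prop}. Replace $A$ by $\tau A$. If $\ell=1$, take $L=1$ and replace $A$ by $\tau A$. In the two cases we find that, for all $\tau>0$, relation \eqref{eq:prop} holds for
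\[
\frac{\tau\gamma\,m_3(A)}{1+\tau\sqrt{v_3(A)}/\epsilon}
\qquad\text{and}\qquad
\frac{\gamma_4B^4_4}{1+\tau\sqrt{v_3(A)}/\epsilon}
\]
respectively. Whenever the numerator is nonzero at $\lambda$, this forces $v_3(A)/\epsilon^2$ to take the same value at $\lambda$ and $\lambda'$. The numerator is nonzero for a dense set of $(z_0,z_1,z_2)$. Lemma~\ref{lem:identify} now gives $\lambda=\lambda'$.
\end{proof}

\subsection{Realizing signals by least squares}
\label{app:realize}

Our problems have the following form. There is a vector $\rho_t\in\R^J$ of normalized residuals, with $\rho_1$ the all-ones vector. We call the indices $j\in J$ \emph{rows}. The coordinates fall into groups, and those in one group evolve identically. Row $j$ has a group of \emph{private} coordinates with gradient $\zeta_j\rho_{t,j}$. Each \emph{probe} $p$ is a group with gradient $\ip{G_p}{\rho_t}$. Any other coordinate has gradient zero. The residuals obey
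\begin{equation}
\rho_{t+1}=\rho_t-\gamma K_tm_t(\rho),\qquad
K_t=\omega_t\Big(\diag(h_jD_{t,j})+\sum_pD_{t,p}\,a_pG_p^\top\Big).
\label{eq:reduced}
\end{equation}
Here $D_{t,j}$ and $D_{t,p}$ are the entries of $D_t$ on the respective groups, and $a_p$ is the change in $\rho$ when all coordinates of probe $p$ increase by one.

\begin{lem}
\label{lem:limit}
Consider a sequence of such problems with the same rows and probes. Suppose that $\zeta\to0$, that the fraction of coordinates in probes tends to $0$, and that $(h,a,G)\to(h^\circ,a^\circ,G^\circ)$. Suppose also that $H^\circ=\diag(h^\circ)$ consists of rates and that $\sum_p\norm{a^\circ_p}\norm{G_p^\circ}\le\delta_0/2$. Then, far enough along the sequence, $\norm{\rho_t}\le C_1\theta^t$ for all $t$ and all $\lambda\in\Lambda^+$. The final position of probe $p$ converges uniformly on $\Lambda^+$ to $-I(\ip{G_p^\circ}{\rho^\circ})$, where $\rho_1^\circ$ is the all-ones vector and
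\begin{equation}
\rho^\circ_{t+1}=\rho^\circ_t-\gamma H^\circ m_t(\rho^\circ)-\sum_pa_p^\circ\,u_t(\ip{G^\circ_p}{\rho^\circ}).
\label{eq:limit}
\end{equation}
\end{lem}
\begin{proof}
Suppose that $\norm{\rho_s}\le C_1+1$ for all $s\le t$. Then $D_t=1-o(1)$ on all coordinates outside the probes, uniformly in $t$ and $\lambda$. Hence $\omega_t=1+o(1)$, including for AvaGrad. Far enough along the sequence we therefore have
\begin{equation}
\max_{s\le t}\norm{\rho_s}\le C_1+1\quad\Longrightarrow\quad\norm{K_t-H^\circ}\le\delta_0 ,
\label{eq:boot}
\end{equation}
whatever the values $D_{t,p}\in(0,1]$ are. Lemma~\ref{lem:stable} and induction give $\norm{\rho_t}\le C_1\theta^t$.

For each fixed $t$, induction and continuity of the updates give $\rho_t\to\rho^\circ_t$ uniformly in $\lambda$. Likewise, the $t$-th step of probe $p$ converges uniformly to $-u_t(\ip{G_p^\circ}{\rho^\circ})$. These steps are $O(\theta^t)$ uniformly along the sequence, so their sums converge uniformly too.
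\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By Lemma~\ref{lem:dense} there are finitely many signals $g^p\in\mathcal S_2$, indexed by $p\in P_2$, and reals $c_{q,p}$ such that $-\sum_pc_{q,p}I(g^p)$ is within $\delta/2$ of $\varphi_q$ for each $q$. These signals are combinations of finitely many $\rho^h$ and finitely many $Fg^p$, where now $p$ ranges over a second index set $P_1$ and $g^p\in\mathcal S_1$.

\emph{The limiting system.} Let $J_1$ have one row for each rate that occurs in any of these signals, including $h_0$. Let $J_2$ have one row $j(p)$ of rate $h_0$ for each $p\in P_1$. Put $J=J_1\cup J_2$.

For $p\in P_1$, let $G^\circ_p$ be supported on $J_1$ and list the coefficients of $g^p$. Let $a_p^\circ$ equal $\nu$ on row $j(p)$ and $0$ elsewhere, where $\nu>0$ is so small that $\nu\sum_{p\in P_1}\norm{G_p^\circ}\le\delta_0/2$. For $p\in P_2$ let $a^\circ_p=0$. The solution of \eqref{eq:limit} is then $\rho^{h_j}$ on a row $j\in J_1$, and $\rho^{h_0}+\nu Fg^p$ on row $j(p)$. Therefore, for each $p\in P_2$, we can choose $G_p^\circ$ with $\ip{G_p^\circ}{\rho^\circ}=g^p$.

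\emph{The least squares problem.} Let $M$ be a large integer, and put
\[
S_j=\begin{cases}M^{3/2}&j\in J_1\\M^{1/2}&j\in J_2\end{cases}
\qquad\qquad
N_p=\begin{cases}M^2&p\in P_1\\1&p\in P_2.\end{cases}
\]
Let $G=G^\circ$, except that $G_{p,j(p)}=\nu/M$ for $p\in P_1$. The matrix $X$ has rows $X_j$ indexed by $J$, and $y_j=-S_j$. Row $j$ has $M^4$ private columns, with entry $\sqrt{h_j}/M^2$ in that row and zeros elsewhere. Probe $p$ has $N_p$ identical columns, with entry $G_{p,j}/S_j$ in row $j$.

Set $\rho_{t,j}=1+\ip{X_j}{w_t}/S_j$, so that $\nabla f(w_t)=\sum_jS_j\rho_{t,j}X_j$. Probe $p$ has gradient $\ip{G_p}{\rho_t}$, and \eqref{eq:update} yields \eqref{eq:reduced} with
\[
\zeta_j=\frac{S_j\sqrt{h_j}}{M^2},\qquad a_{p,j}=\frac{N_pG_{p,j}}{S_j^2}.
\]
As $M\to\infty$, we have $\zeta\to0$ and $G\to G^\circ$, and the probes form a vanishing fraction of the coordinates. Also $a_{p,j(p)}=\nu$ for $p\in P_1$, while all other entries of $a$ are $O(1/M)$.

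Lemma~\ref{lem:limit} applies. For large $M$, the residuals and the steps decay geometrically, and the single coordinate of each probe $p\in P_2$ ends uniformly close to $-I(g^p)$. Let $c_q$ have the entries $c_{q,p}$ on these coordinates and zeros elsewhere. This gives the required approximation. Finally, the probe columns have total squared norm $O(1/M)$. Thus $XX^\top\to H^\circ$ and $\gamma\norm{\nabla^2f}\le\frac12+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}}
\label{app:train}

\begin{proof}
Fix a problem $f_0(w)=\frac12\norm{Xw-y}^2$ from Appendix~\ref{app:realize}, with $M$ large enough for \eqref{eq:boot}. Denote its iterates by $\bar w_t$. Let $c$ range over a bounded set of vectors supported on the probes in $P_2$, and let $w_t$ be the iterates for \eqref{eq:weak}. Constants below may depend on $f_0$ and on this bounded set, but not on $\lambda$, $T$ or $\kappa\le1$.

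Setting all probes to zero and fitting each row with its private coordinates shows that $\min f=0$. The bound on the Hessian persists for large $T$.

The new term adds $(2\kappa/T)\ip c{w_t}c$ to the gradient, which affects only the probes. Suppose that $|\ip c{w_s}|\le Z$ for all $s\le t$, where $t\le T$. Then \eqref{eq:reduced} holds up to time $t$ with an additional forcing term $b_s=O(\kappa Z/T)$. If $\kappa Z$ is small enough, Lemma~\ref{lem:stable}, \eqref{eq:boot} and induction give
\begin{equation}
\norm{\rho_s}+\norm{w_{s+1}-w_s}\le C_2\big(\theta^s+\kappa Z/T\big)\qquad(s\le t).
\label{eq:forced}
\end{equation}
Summing, we get $|\ip c{w_{t+1}}|\le C_3(1+\kappa Z)$. Choose $Z=2C_3$, and then $\kappa$ so small that $\kappa Z\le1$ and the smallness requirement above holds. By induction on $t$, \eqref{eq:forced} holds for all $s\le T$.

This has two consequences. First,
\[
\frac T\kappa f_0(w_T)=O\Big(\frac{T\theta^{2T}}\kappa+\frac\kappa T\Big)\longrightarrow0\qquad(T\to\infty).
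\]
Second, $\norm{w_T-w_t}=O(\theta^t+\kappa)$ for $t\le T$. For fixed $t$, continuity gives $w_t\to\bar w_t$ uniformly as $T\to\infty$. Also $\norm{\bar w_t-\bar w_\infty}=O(\theta^t)$. Letting first $T$ and then $t$ tend to infinity, we obtain
\begin{equation}
\limsup_{T\to\infty}\ \sup_{\lambda,c}\left|\frac T\kappa f(w_T(\lambda))-\ip c{\bar w_\infty(\lambda)}^2\right|=O(\kappa).
\label{eq:readout}
\end{equation}
Now use the construction of Theorem~\ref{thm:bias} to make $\ip c{\bar w_\infty}^2$ differ from $\varphi$ by at most $\delta/2$, by approximating $\sqrt\varphi$ with any value at $\GD$. Taking $\kappa$ small proves the first claim.

Next let $\Lambda$ be finite and $\varphi>0$. Put $r=\frac12\min\sqrt\varphi$, and let $\mathcal C\subset\R^\Lambda$ be the cube of half-width $r$ centered at $\sqrt\varphi$. The construction of Theorem~\ref{thm:bias} gives vectors $c_\lambda$ for which $\ip{c_\lambda}{\bar w_\infty(\cdot)}$ is as close as we like to the indicator of $\lambda$. For $z\in\mathcal C$, take $c=\sum_\lambda z_\lambda c_\lambda$ in \eqref{eq:weak} and define
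\[
\Psi(z)_\lambda=\sqrt{Tf(w_T(\lambda))/\kappa}.
\]
The map $\Psi$ is continuous. Choose the approximation of the indicators accurate enough, then $\kappa$ small enough, and then $T$ large enough. By \eqref{eq:readout}, $\norm{\Psi(z)-z}_\infty\le r$ on $\mathcal C$. So $z\mapsto\sqrt\varphi+z-\Psi(z)$ maps $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(z)=\sqrt\varphi$. The three choices can be made for finitely many tables at once.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}
\label{app:test}

\begin{proof}
Assume that $\delta<1$, and fix an integer $Q\ge8/\delta$. Carry out the construction of Appendix~\ref{app:realize} for the functions $\varphi_q=\varphi-q/Q$, $q=1,\dots,Q$, with accuracy $1/Q$. We keep $M$ as a parameter. The nonzero entries of the vectors $c_q$ do not depend on it.

\emph{The distribution.} Put $Y^2=(4/\delta)\sum_jS_j^2$ and $\pi_j=S_j^2/Y^2$, so that $\sum_j\pi_j=\delta/4$. Append $\bar n^3$ new coordinates, with unit vectors $e_l$. An example has label $-Y$ and is of one of two kinds:
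\begin{itemize}
\item With probability $\pi_j$, it is the \emph{common} example $x=(Y/S_j)X_j$.
\item With probability $1-\delta/4$, it is the \emph{rare} example $x=c_q/(MY)+\sqrt{\bar nh_0}\,e_l$, where the type $q$ and the index $l$ are independent and uniform.
\end{itemize}
We then multiply $(x,y)$ by a uniform sign, which changes neither the loss nor the error. The label is linear in the input: set the probes to zero, fit the common examples with their private coordinates, and set each new coordinate to $-Y/\sqrt{\bar nh_0}$.

Let $\hat\pi_j$ and $\hat\pi_q$ be the sample frequencies of common example $j$ and of rare type $q$. Call a sample \emph{good} if $|\hat\pi_j/\pi_j-1|\le1/M$ for all $j$, every rare type occurs, and the rare examples have distinct indices $l$. Given $M$, choose $\bar n\ge M$ so large that $Y\sqrt{h_0/\bar n}\le1/M$ and the sample is good with probability at least $1-1/M$. This is possible by the law of large numbers, and because two indices collide with probability at most $1/\bar n$.

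\emph{Training.} On a good sample, the dynamics again have the form \eqref{eq:reduced}. Common example $j$ contributes $(\hat\pi_j/\pi_j)S_j^2\rho_{t,j}^2/2$ to the loss. This multiplies $h_j$, $\zeta_j$ and $G_{p,j}$ by $\hat\pi_j/\pi_j$ and leaves $a_{p,j}$ unchanged.

By symmetry, all sampled rare examples of type $q$ share the normalized residual $1+\ip x{w_t}/Y$. We treat it as one new row, whose private coordinates are their indices $l$. Its parameters are
\[
h_q=h_0,\qquad\zeta_q=Y\sqrt{h_0/\bar n},\qquad
G_{p,q}=\frac{\hat\pi_qc_{q,p}}M,\qquad a_{p,q}=\frac{c_{q,p}}{MY^2},
\]
where $c_{q,p}=0$ for $p\in P_1$. The last three tend to zero as $M\to\infty$. The set of limiting rates is unchanged, so $\delta_0$ is unchanged.

Lemma~\ref{lem:limit} therefore applies along any sequence of good samples, and the probes have the same limits as before. For large $M$ and every good sample, all runs converge to zero loss and
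\[
\left|\ip{c_q}{w_\infty(\lambda)}-\varphi(\lambda)+q/Q\right|\le1/Q\qquad\text{for all }q\text{ and }\lambda\in\Lambda^+ .
\]

\emph{Testing.} Common examples are fitted exactly. A fresh rare example has an index not seen in training with probability at least $1-\bar n^{-2}$. That coordinate is still zero, so the example is misclassified exactly when $\ip{c_q}{w_\infty}\ge0$. The fraction of types $q$ for which this happens is within $2/Q$ of $\varphi(\lambda)$. The test error is thus within $\delta/4+2/Q+\bar n^{-2}$ of $\varphi(\lambda)$. For large $M$, both this quantity and the failure probability $1/M$ are at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Define
\begin{equation}
\Bias(\lambda)=\frac12\sum_ih_iw_{1,i}^2\,e^{-a_i(\lambda)h_iT},
\qquad
\Var(\lambda)=\sum_ia_i(\lambda)\sigma_i^2\min\{1,a_i(\lambda)h_iT\}.
\end{equation}
Each $a_i$ is increasing and homogeneous of degree one. Hence $\Bias$ is non-increasing, $\Var$ is increasing, and $s\Var(\lambda)\le\Var(s\lambda)\le s^2\Var(\lambda)$ for $s\ge1$.

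\begin{lem}
\label{lem:sandwich}
There are $c_0\in(0,1)$ and $b\ge1$, depending only on $\beta_2$, such that if $h_i|w_{1,i}|\le\sigma_i$ and $a_i(\lambda)h_i\le c_0$ for all $i$, then
\begin{equation}
\Bias(b\lambda)+\Var(\lambda)/b\ \le\ R(\lambda)\ \le\ \Bias(\lambda/b)+b\,\Var(\lambda).
\label{eq:sandwich}
\end{equation}
\end{lem}
\begin{proof}
The coordinates evolve independently, so we consider one and drop its index. Given the past, the step is $-\alpha\psi(g_t)$, where
\[
\psi(g)=\frac g{\sqrt{U+\bar\beta_{2,t}\,g^2}+\epsilon}
\]
and $U\ge0$ is determined by the past. Put $k=3/\sqrt{1-\beta_2}$ and $c_0=1/(4k)$. For $|g|\le3\sigma$ we have $|\psi(g)|\le k\sigma/(\sigma+\epsilon)$.

We claim that $h|w_t|\le2\sigma$ for all $t$. If this holds at time $t$, then $|g_t|\le3\sigma$ and $h|w_{t+1}-w_t|\le kah\sigma\le\sigma$. This settles the case $h|w_t|\le\sigma$. In the other case $g_t$ has the sign of $w_t$, so the step is towards zero. The claim follows, and so $v_t\le9\sigma^2$. For every possible value $g$ of the current gradient,
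\[
\frac{|g|}{3(\sigma+\epsilon)}\le|\psi(g)|\le\frac{k\sigma}{\sigma+\epsilon}.
\]

Let $x=hw_t$, and assume by symmetry that $x\ge0$. As $\psi$ is odd, its conditional mean is $\frac1{2\sigma}\int_{|\sigma-x|}^{\sigma+x}\psi(g)\,dg$. This lies between $x/(3(\sigma+\epsilon))$ and $kx/(\sigma+\epsilon)$. Its conditional second moment lies between $\sigma^2/(27(\sigma+\epsilon)^2)$ and $k^2\sigma^2/(\sigma+\epsilon)^2$. Therefore
\[
(1-2kah)\,\E w_t^2+\frac{a^2\sigma^2}{27}\ \le\ \E w_{t+1}^2\ \le\ \Big(1-\frac23ah\Big)\E w_t^2+k^2a^2\sigma^2 .
\]
For $0<z\le\frac12$, we have $e^{-2z}\le1-z\le e^{-z}$, and $\sum_{t=0}^{T-1}(1-z)^t$ lies between $\frac12\min\{T,1/z\}$ and $\min\{T,1/z\}$. Unrolling both recursions and multiplying by $h/2$ proves \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $s=16b^2$. The loop is executed at most $2n-1$ times, with two runs each, and all runs are covered by \eqref{eq:assume}. Let $\lambda^\star=\lambda_{i^\star,j^\star}$ minimize $R$ on the grid. The conditions $i\le i^\star$ and $j\ge j^\star$ hold at the start and cannot both hold at the end. Consider the iteration that first breaks one of them, and let $\lambda=s\lambda_{i,j}$ be its configuration.

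\emph{Case 1: $j$ is decreased.} Then $j=j^\star$ and $i\le i^\star$, so $\lambda\le s\lambda^\star$. The test gives $R(s\lambda)>2R(\lambda)$. Since $\Bias(s\lambda/b)\le\Bias(b\lambda)\le R(\lambda)$, inequality \eqref{eq:sandwich} gives $R(s\lambda)\le R(\lambda)+bs^2\Var(\lambda)$. Hence
\[
R(\lambda)\le bs^2\,\Var(\lambda)\le bs^4\,\Var(\lambda^\star)\le b^2s^4R(\lambda^\star).
\]

\emph{Case 2: $i$ is increased.} Then $i=i^\star$ and $j\ge j^\star$, so $\lambda\ge s\lambda^\star$. The test gives $s\Var(\lambda)/b\le R(s\lambda)\le8R(\lambda)$, so $b\Var(\lambda)\le R(\lambda)/2$. By \eqref{eq:sandwich},
\[
R(\lambda)\le2\,\Bias(\lambda/b)\le2\,\Bias(b\lambda^\star)\le2R(\lambda^\star).
\]

The output has risk at most $2R(\lambda)$, so the theorem holds with $C=2b^2s^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let $M\ge16$ be a power of two, and put $\Theta=2b\log M$ and $x_0=1/(10b\Theta)$. Choose $M$, depending only on $b$ and $\Gamma$, so large that
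\begin{equation}
x_0^2M\ge8b\qquad\text{and}\qquad\Gamma(b+2)/M<0.9 .
\label{eq:M}
\end{equation}
The grid contains $L=\lceil n/\log_2M\rceil$ points $\lambda^l=(\alpha^l,\gamma^l)$ with $\alpha^{l+1}=M\alpha^l$ and $\gamma^{l+1}=\gamma^l/M$; the superscript $l$ is an index. Put
\[
\sigma_l=\frac{\alpha^l}{\gamma^l},\qquad x_l(\lambda)=\frac1{\alpha^l/\alpha+\gamma^l/\gamma}.
\]
A coordinate with noise level $\sigma_l$ has $a(\lambda)=\gamma^lx_l(\lambda)$. Let $\bar\gamma$ be the largest $\gamma$ that the tuner may use, so that $a(\lambda)\le\bar\gamma$. Fix $S\ge Mb\bar\gamma\max_l\sigma_l^2$.

\emph{The problems.} Problem $l$ has one special coordinate, with noise level $\sigma_l$, curvature $h=\Theta/(\gamma^lT)$ and initial loss $\frac12hw_1^2=S$. Choose $T$ so large that all these coordinates satisfy \eqref{eq:assume}. By Lemma~\ref{lem:sandwich}, the risk $r_l$ of the special coordinate obeys
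\begin{equation}
Se^{-b\Theta x_l(\lambda)}\le r_l(\lambda)\le Se^{-\Theta x_l(\lambda)/b}+S/M\le1.1S .
\label{eq:special}
\end{equation}

The remaining coordinates are shared by all $L$ problems and start at zero. For each $l$ there are $N_l$ of them, with noise level $\sigma_l$ and curvature $h_l=S/(MN_l(\gamma^l\sigma_l)^2T)$. Take $N_l$ so large that $\bar\gamma h_lT\le c_0$. These coordinates satisfy \eqref{eq:assume}, and their total risk $R_0(\lambda)$ is within a factor $b$ of $(S/M)\sum_lx_l(\lambda)^2$. Problem $l$ has risk $R_l=R_0+r_l$.

We have $x_l(\lambda^l)=\frac12$, and $x_{l'}(\lambda^l)\le M^{-|l-l'|}$ for $l'\ne l$. Hence $R_0(\lambda^l)\le bS/M$ and $r_l(\lambda^l)\le2S/M$. The best grid point for problem $l$ therefore has risk at most $(b+2)S/M$.

\emph{Each configuration is informative for at most two problems.} Call $\lambda$ \emph{exceptional} for $l$ if $x_l(\lambda)>x_0$ and $R_0(\lambda)<2S$. Suppose that it is exceptional for three indices $l_1<l_2<l_3$. Then $\alpha>x_0\alpha^{l_3}\ge x_0M\alpha^{l_2}$ and $\gamma>x_0\gamma^{l_1}\ge x_0M\gamma^{l_2}$. So $x_{l_2}(\lambda)>x_0M/2$, and $R_0(\lambda)\ge Sx_0^2M/(4b)\ge2S$ by \eqref{eq:M}. This is a contradiction.

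If $\lambda$ is not exceptional for $l$, then $R_0(\lambda)\ge2S$, or else $r_l(\lambda)\ge0.9S$ by \eqref{eq:special}. In both cases the number $R_0(\lambda)+1.1S$, which does not depend on $l$, lies in $[R_l(\lambda),2R_l(\lambda)]$. We take it as the estimate $\hat R(\lambda)$, and return the exact risk at exceptional configurations. In both cases we also have $R_l(\lambda)\ge0.9S$, so by \eqref{eq:M} such a $\lambda$ is not within a factor $\Gamma$ of the best grid point.

Draw $l$ uniformly. Fix the tuner's randomness, and answer all its queries with $R_0+1.1S$. Its $k$ queries and its output are exceptional for at most $2(k+1)$ values of $l$. For every other $l$, these are the true answers and the tuner fails. Its success probability is thus at most $2(k+1)/L\le2(k+1)\log_2M/n$.
\end{proof}

\end{document}
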